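# How Far to Look Ahead in High-Dimensional Bayesian Optimization with a Nugget

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-myopic acquisition functions are expensive, so it matters how much lookahead is needed. We determine the amount, up to logarithmic factors, in a high-dimensional model. The prior is squared exponential or Matérn-5/2 on the unit ball of $\mathbb R^d$, with a fixed positive nugget. A policy starts from a well-conditioned initial design, has a budget of $n\le d$ evaluations, and is scored by the best value it observes. We prove that the two-step policy 2-OPT, with batches of size $\sqrt{n\log n}$, attains a constant fraction of the Bayes-optimal value, which has order $\sqrt n$. Both the second step and the large batch are needed. In the worst case over initial designs, and up to logarithms, exactly optimized lookahead over $k$ evaluations attains at most $k+n^{1/3}$ with any number of stages, and one-step lookahead attains at most $n^{1/3}$ with any batch size. For the squared exponential kernel the gap between one and two steps is exponential: with high probability, exactly optimized batch expected improvement stays in the span of its $m$ initial points for $e^{cm}$ evaluations. The nugget is essential, since without it sequential expected improvement is within a constant factor of optimal.

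## 1 Introduction

We study maximization of an expensive black-box function of $d$ variables using $n$ evaluations. Bayesian optimization places a Gaussian process (GP) prior on the function and chooses evaluations by maximizing an acquisition function [Frazier, 2018]. The policy with the best average performance solves a dynamic program over all $n$ evaluations, which is far too large to compute.

Practical methods truncate this program. Expected improvement (EI) [Jones et al., 1998] and its batch version plan a single stage. Non-myopic methods plan several [Osborne et al., 2009, Ginsbourger and Le Riche, 2010, Lam et al., 2016, Jiang et al., 2020]. Wu and Frazier [2019] made one truncation practical. Their acquisition function, 2-OPT, plans a batch of $q$ evaluations followed by one more. They chose this shape for tractability and supported it with experiments.

Existing theory says little about what truncation costs. Longer lookahead can be arbitrarily better on constructed instances of active search [Garnett et al., 2012] and of optimization with unequal costs [Astudillo et al., 2021]. EI can fail on specially chosen objectives [Yarotsky, 2013]. Yue and Kontar [2020] study the choice of horizon under model error, and Cheon et al. [2026] find experimentally that two-step lookahead reduces sensitivity to the size of the initial design. In the other direction, greedy selection is asymptotically optimal in high-dimensional linear bandits whose arms are redrawn at random [Singhvi et al., 2026]. None of these results determines the lookahead needed under a correctly specified stationary prior.

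**Contributions.** We determine it, up to logarithms, for squared exponential and Matérn-5/2 priors with a nugget on a high-dimensional ball. The nugget and the ball are departures from the setting of Wu and Frazier [2019]. Theorem 1 shows that 2-OPT with batches of size about $\sqrt n$ is within a constant factor of the full dynamic program. Theorem 2 shows that, from suitable initial designs, no exactly optimized lookahead with one stage or with substantially fewer planned evaluations has this guarantee. Thus 2-OPT has essentially the smallest shape that works. Theorem 3 gives an exponential separation between one and two steps for the squared exponential kernel.

The mechanism has precedents. Evolution strategies stall under noise, and one remedy is to probe far away while moving only a little [Beyer, 1998]. Orthogonal probes are standard in linear bandits [Rusmevichientong and Tsitsiklis, 2010], and sampling to learn a gradient is the basis of local Bayesian optimization [Müller et al., 2021]. Our results identify which lookahead policies choose to probe. The proofs use Gaussian interpolation [Slepian, 1962] and a self-normalized martingale in the style of de la Peña et al. [2004].

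## 2 Lookahead Policies

Sect. 2.1 describes the model and Sect. 2.2 defines the policies.

### 2.1 Gaussian process model

The domain $\mathcal A$ is the closed unit ball of $\mathbb R^d$. Let $g$ be a centered GP with kernel $K(x,x')=\kappa(|x-x'|^2/2)$, where either

$$\kappa(s)=e^{-\lambda s}\qquad\text{or}\qquad \kappa(s)=(1+\rho+\rho^2/3)e^{-\rho},\quad \rho=\sqrt{2\lambda s}.$$

These are the squared exponential and Matérn-5/2 kernels. Evaluation $t$ at $x_t$ produces

$$y_t=g(x_t)+\tau\varepsilon_t,$$

with independent standard normal $\varepsilon_t$. The nugget $\tau\varepsilon_t$ is part of the value obtained. It may represent fine-scale variation in a simulator [Gramacy and Lee, 2012], or the effect of the random seed when we train many models and keep the best.

We fix $\lambda,\tau>0$. Positive constants $c$ and $C$ depend only on $\kappa$ and $\tau$, and may change from line to line.

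After $t$ evaluations, $\mathbb E_t$ denotes posterior expectation, and $\mu_t$ and $\sigma_t^2$ are the posterior mean and variance of $g$. We write $y_t^*=\max_{j\le t}y_j$ and $M_t=\max_{\mathcal A}\mu_t$, and let $\hat x_t$ maximize $\mu_t$.

Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space $\mathcal H$ of $K$. Along any line, $g$ is twice mean-square differentiable, with a law independent of $d$. Hence, for $h\in\mathcal H$,

$$|h(x)|\le\|h\|,\qquad |\nabla h(x)|+\|\nabla^2h(x)\|_{\rm op}\le C\|h\|,\qquad \operatorname{Var}(g(x)-g(x'))\le C|x-x'|^2.\tag{1}$$

Revealing results one at a time, even within a batch, gives

$$\mu_t=\mu_{t-1}+Z_tb_t,\qquad \|b_t\|^2\le\frac{\sigma_{t-1}^2(x_t)}{\sigma_{t-1}^2(x_t)+\tau^2}\le1.\tag{2}$$

The standardized prediction errors $Z_t$ are independent standard normals, and $b_t\in\mathcal H$ is known before $y_t$. The bound holds because $b_t=\Sigma K(\cdot,x_t)/(\sigma_{t-1}^2(x_t)+\tau^2)^{1/2}$, where the posterior covariance operator satisfies $\Sigma^2\preceq\Sigma$.

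### 2.2 Depth and size of lookahead

A *profile* $(q_1,\dots,q_H)$ has *depth* $H$ and *size* $k=q_1+\dots+q_H$. A plan with this profile evaluates $H$ successive batches of these sizes, each depending on the results before it.

A *lookahead policy* finds a plan maximizing the expected best observed value at the plan's end. It evaluates the first batch and then plans again. Optimal plans exist by compactness and continuity, and ties are broken arbitrarily. If fewer than $q_1$ evaluations remain, $q_1$ is reduced accordingly.

Batch EI has profile $(q)$, and fully adaptive multi-step lookahead has profile $(1,\dots,1)$. The profile of 2-OPT is $(q,1)$, so it maximizes

$$\text{2-OPT}(x_{t+1},\dots,x_{t+q})=\mathbb E_t\Big[\max_{x_{t+q+1}\in\mathcal A}\mathbb E_{t+q}\,[y^*_{t+q+1}]\Big].$$

Every policy starts from an *admissible design*: $m$ unit vectors whose Gram matrix has eigenvalues in $[1/2,2]$. Coordinate vectors qualify. So do $m\le cd$ uniformly random unit vectors, with high probability.

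After $n\ge m$ evaluations in total, the policy makes one final evaluation at $\hat x_n$. Its *score* is $Y=y^*_{n+1}$.

## 3 How Much Lookahead Is Needed

An informal comparison explains the results. Suppose the posterior mean has a peak of height $M$. A distant probe in a new direction raises that peak by about $1/M$, but only later evaluations benefit. Another draw at the peak, as one of $k$ planned draws, is worth about $1/k$. Probing should therefore win when the plan has a later stage and $k$ exceeds $M$. The theorems below make this precise. Their proofs are in the supplement.

### 3.1 Two steps with a large batch suffice

**Theorem 1.** *Take either kernel, any admissible design, and $n\le e^{cd}$. Every policy, including the Bayes-optimal policy with a freely chosen final evaluation, satisfies $\mathbb E Y\le C\sqrt{\min(n,d)}$. With batch size $q$, 2-OPT satisfies*

$$\mathbb E Y\ \ge\ c\min\Big\{\sqrt n,\ \sqrt d,\ \frac{q}{\sqrt{\log 2q}}\Big\}-C.$$

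*This remains true if each maximization of 2-OPT has additive error at most 1.*

### 3.2 Smaller lookahead stalls

An initial design of size $m$ already gives $M_m$ of order $\sqrt m$. Lookahead of smaller size adds almost nothing to this, even with a much larger budget.

**Theorem 2.** *Take either kernel and let $L=(\log n)^{5/2}$. Suppose that:*

- *the design is admissible, $m\ge C$, and $nL\le cm^{3/2}$;*
- *at every decision the policy exactly optimizes a profile that has depth one or has size at most $c\sqrt m/L$.*

*Then*

$$\mathbb E Y\le \mathbb E M_m+C\big(nL/\sqrt m\big)^{1/2}\le C'\sqrt m .$$

For the squared exponential kernel, one-step lookahead stalls for exponentially long.

**Theorem 3.** *Take the squared exponential kernel. Suppose that:*

- *the design is admissible, $m\ge C$, and $n\le e^{cm}$;*
- *the policy exactly maximizes batch EI, with arbitrary batch sizes.*

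*With probability at least $1-e^{-cm}$, every evaluation lies in the linear span of the initial design. Moreover, $\mathbb E Y\le C\sqrt m$.*

## 4 Consequences

**The required lookahead.** Let $C\le n\le d$. Table 1 bounds the expected score in the worst case over admissible designs.

| Policy | Worst-case expected score |
|---|---|
| Bayes-optimal | $\Theta(\sqrt n)$ |
| 2-OPT, batch size $q$ | at least $c\min\{\sqrt n,\,q/\sqrt{\log 2q}\}-C$ |
| Size $k$, any depth | at most $C(k+n^{1/3})(\log n)^{5/2}$ |
| Depth one, any size | at most $Cn^{1/3}(\log n)^{5/6}$ |
| Depth one, squared exponential | at most $C\sqrt{\log n}$ |

Table 1: Guarantees for a fixed positive nugget. The last three rows assume exact optimization.

The first two rows follow from Theorem 1. The next two follow from Theorem 2, with $m=\lceil C\max\{(kL)^2,(nL)^{2/3}\}\rceil$ and $m=\lceil C(nL)^{2/3}\rceil$ respectively. If that $m$ exceeds $n$, the bound $C\sqrt n$ suffices. The last row is Theorem 3 with $m=\lceil C\log n\rceil$.

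A constant-factor guarantee over all admissible designs therefore requires depth at least two and size at least $c\sqrt n/L$. It is attained by 2-OPT with $q=\lceil\sqrt{n\log n}\rceil$. For every size $k\ge n^{1/3}$, 2-OPT is within logarithmic factors of the best profile of that size in this worst-case sense.

**An exponential saving in evaluations.** Take the squared exponential kernel and $m=\lfloor\delta d\rfloor$ for a small constant $\delta$. With $q=\lceil\sqrt{d\log d}\rceil$ and $n=d$, 2-OPT has expected score at least $c\sqrt d$. From the same design, batch EI needs $e^{\Omega(d)}$ evaluations to reach half of this, whatever its batch size.

**The nugget is essential.** When $\tau=0$ and $2m\le n\le d$, sequential EI has expected score $\Theta(\sqrt n)$, the optimal order. Sect. B proves this.

## 5 Conclusions

In this model, near-optimal performance from every admissible design takes two stages and about $\sqrt n$ planned evaluations. The good behavior is simple: probe new directions, then move. Smaller lookahead fails because it never values the probes enough.

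The negative results concern exact optimization from initial designs of the stated sizes. We have not proved them for smaller designs or for boxes, and Theorem 1 does not identify the best constant.

## References

- R. Astudillo, D. Jiang, M. Balandat, E. Bakshy, and P. Frazier. Multi-step budgeted Bayesian optimization with unknown evaluation costs. *NeurIPS*, 2021.
- H.-G. Beyer. Mutate large, but inherit small! *Parallel Problem Solving from Nature*, 1998.
- M. Cheon, J. Odgers, D.-Y. Koh, and C. Tsay. How many initial points does Bayesian optimization need? arXiv:2607.04356, 2026.
- V. de la Peña, M. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 2004.
- P. Frazier. A tutorial on Bayesian optimization. arXiv:1807.02811, 2018.
- R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal active search and surveying. *ICML*, 2012.
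- D. Ginsbourger and R. Le Riche. Towards Gaussian process-based optimization with finite time horizon. *mODa 9*, 2010.
- R. Gramacy and H. Lee. Cases for the nugget in modeling computer experiments. *Statistics and Computing*, 2012.
- S. Jiang, D. Jiang, M. Balandat, B. Karrer, J. Gardner, and R. Garnett. Efficient nonmyopic Bayesian optimization via one-shot multi-step trees. *NeurIPS*, 2020.
- D. Jones, M. Schonlau, and W. Welch. Efficient global optimization of expensive black-box functions. *Journal of Global Optimization*, 1998.
- R. Lam, K. Willcox, and D. Wolpert. Bayesian optimization with a finite budget. *NeurIPS*, 2016.
- S. Müller, A. von Rohr, and S. Trimpe. Local policy search with Bayesian optimization. *NeurIPS*, 2021.
- M. Osborne, R. Garnett, and S. Roberts. Gaussian processes for global optimization. *LION*, 2009.
- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
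- P. Singhvi, Y. Zou, and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.
- D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 1962.
- J. Wu and P. Frazier. Practical two-step look-ahead Bayesian optimization. *NeurIPS*, 2019.
- D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 2013.
- X. Yue and R. Al Kontar. Why non-myopic Bayesian optimization is promising and how far should we look-ahead? *AISTATS*, 2020.

# Supplementary Material

## A Preliminary Lemmas

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. We use the Mills bound $\varphi(u)\le(1+u^+)\bar\Phi(u)$.

By (2), $\mathbb E\|\mu_t\|^2\le t$ and $|y_t|\le\|\mu_{t-1}\|+C|Z_t|$. Doob's inequality then gives, for every policy,

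$$\mathbb E Y^2\le Cn.\tag{3}$$

For $j\le t$ we have $y_j-\mu_t(x_j)=\tau\mathbb E_t\varepsilon_j$, so

$$y_t^*-M_t\le\tau\max_{j\le t}\mathbb E_t\varepsilon_j.\tag{4}$$

By (1) and the Sudakov–Fernique inequality, the expected maximum of $g$ over the unit ball of a $j$-dimensional subspace is at most $C\sqrt j$.

**Lemma 1.** *Fix $t$ and $\zeta>0$, and let $v_j=1+\sum_{t<i\le j}\|b_i\|^2$. Given the first $t$ results, with probability at least $1-e^{-\zeta^2/2}$,*

$$\|\mu_j-\mu_t\|^2\le v_j(\zeta^2+\log v_j)\quad\text{for all }j\ge t.$$

*Proof.* For $h,b\in\mathcal H$, $v>0$ and $v'=v+\|b\|^2$, a Gaussian integral and Cauchy–Schwarz give

$$\mathbb E\exp\frac{\|h+Zb\|^2}{2v'}=\sqrt{\frac{v'}{v}}\exp\Big(\frac{\|h\|^2}{2v'}+\frac{\langle h,b\rangle^2}{2vv'}\Big)\le\sqrt{\frac{v'}{v}}\exp\frac{\|h\|^2}{2v}.$$

Thus $v_j^{-1/2}\exp(\|\mu_j-\mu_t\|^2/2v_j)$ is a nonnegative supermartingale starting at 1. Apply the maximal inequality. ∎

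**Lemma 2.** *If $\ell$ consecutive evaluations lie at distances $r_1,\dots,r_\ell$ from a common point, their values of $\|b_t\|^2$ sum to at most $C(\log2\ell+\sum_i r_i^2)$.*

*Proof.* The posterior variance depends only on the locations, and is at most the mean squared error of any linear predictor. For $i\ge2$, predict $g$ at the $i$th point by the average of the preceding $i-1$ results. By (1), the error is at most

$$\frac{\tau^2}{i-1}+Cr_i^2+C\Big(\frac1{i-1}\sum_{j<i}r_j\Big)^2.$$

Sum over $i$ and use (2). Hardy's inequality bounds the sum of the squared averages by $4\sum_i r_i^2$. ∎

The next lemma shows that the initial design creates a single stable peak.

**Lemma 3.** *There are $c_0,c_1>0$ such that, for $1\le z\le c_0\sqrt m$, the following holds with probability at least $1-Cme^{-z^2/2}$. We have $M_m\ge c_1\sqrt m$, and every $\mu\in\mathcal H$ with $\|\mu-\mu_m\|\le c_0\sqrt m$ has a maximizer $\hat x$ satisfying*

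$$\mu(x)\le\mu(\hat x)-c_1\sqrt m\,|x-\hat x|^2\qquad(x\in\mathcal A).\tag{5}$$

*Proof.* Let $X$ have the design points as columns, and let $K_m$ be their kernel matrix. Then $\mu_m=\sum_i a_iK(\cdot,x_i)$ with $a\sim N(0,(K_m+\tau^2I)^{-1})$. This covariance has norm at most $\tau^{-2}$ and trace at least $m/(1+\tau^2)$. Also, $\sum_i a_i=\mu_m(0)/\kappa(1/2)$ has bounded variance. Gaussian concentration gives, with the stated probability,

$$c\sqrt m\le R:=|Xa|\le C\sqrt m,\qquad \|a\|_\infty+\|X^TXa\|_\infty+\Big|\sum_i a_i\Big|\le Cz.$$

Put $e=Xa/R$, $s=(1+|x|^2)/2$ and $u_i=x\cdot x_i$. Then

$$\mu_m(x)=R\psi(x)+\kappa(s)\sum_i a_i+\sum_i a_i\chi(s,u_i),$$

where $\psi(x)=-\kappa'(s)\,x\cdot e$ and $\chi(s,u)=\kappa(s-u)-\kappa(s)+\kappa'(s)u$.

*The main term.* A maximizer of $\psi$ has the form $re$ with $0<r\le1$. Write $\psi(re)=rw(r)$, where $w(r)=-\kappa'((1+r^2)/2)$ is positive and decreasing. Then $(rw)'=w(1-\vartheta)$, where for the two kernels

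$$\vartheta(r)=\lambda r^2\qquad\text{or}\qquad\vartheta(r)=\frac{\lambda r^2}{1+\sqrt{\lambda(1+r^2)}}.$$

In both cases $\vartheta'>0$ for $r>0$. The maximizer $r_0$ is therefore unique and has $\vartheta(r_0)\le1$. The Hessian of $\psi$ at $r_0e$ has radial eigenvalue $w'(1-\vartheta)-w\vartheta'<0$ and tangential eigenvalue $-r_0\kappa''<0$.

The function $\psi$ is smooth in the two variables $(x\cdot e,|x|^2)$, so the following constants do not depend on $d$. There is a ball around $r_0e$, of constant radius at most $1/8$, whose intersection $\mathcal N$ with $\mathcal A$ satisfies

$$\nabla^2\psi\preceq-cI\ \text{ on }\mathcal N,\qquad\psi\le\psi(r_0e)-c\ \text{ on }\mathcal A\setminus\mathcal N.$$

*The remainder.* Since $\kappa''$ is bounded and $\sum_i u_i^2\le2$, we have $|\mu_m-R\psi|\le Cz$ on $\mathcal A$. On $\mathcal N$ we have $|u_i|\le1/8+Cz/R\le1/4$, so $s-u_i\ge1/4$. There,

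$$|\chi_{uu}|\le C,\qquad|\chi_{us}|\le C|u|,\qquad|\chi_s|+|\chi_{ss}|\le Cu^2.$$

The Hessian of $\sum_i a_i\chi(s,u_i)$ is

$$\sum_i a_i\big[\chi_{uu}x_ix_i^T+\chi_{us}(x_ix^T+xx_i^T)+\chi_{ss}xx^T+\chi_sI\big].$$

Its norm is at most $C\|a\|_\infty$ because $\|X\|_{\rm op}^2\le2$. Hence $\|\nabla^2(\mu_m-R\psi)\|_{\rm op}\le Cz$ on $\mathcal N$.

For small $c_0$, these bounds and (1) show that $\nabla^2\mu\preceq-c\sqrt m\,I$ on the convex set $\mathcal N$. They also show that $\mu\le\mu(r_0e)-c\sqrt m$ outside it. This proves (5). Finally, $M_m\ge R\psi(r_0e)-Cz\ge c_1\sqrt m$. ∎

## B Proof of Theorem 1

The upper bound follows from (3) and from $Y\le\max_{\mathcal A}g+\tau\max_{t\le n+1}\varepsilon_t$.

For the lower bound, let $N=\min\{n,d,c_2q^2/\log2q\}$ with $c_2$ small. The process $M_t$ is a submartingale starting at 0, and $\mathbb EY\ge\mathbb EM_n$. It suffices to prove $\mathbb EM_n\ge c\sqrt N$ for large $N$. If $m\ge N/4$, this follows from Lemma 3 with $z=c_0\sqrt m$, using $M_m\ge\mu_m(0)$ on the exceptional event. Assume $m<N/4$.

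**A good plan.** Consider a decision at time $t\le N/2$, and let $p=\lfloor\min(q,N/2)/2\rfloor$. Choose orthonormal $u_1,\dots,u_p$ orthogonal to $\hat x_t$ and to all evaluated points. Put $\pm u_1,\dots,\pm u_p$ in the batch, and let $D_i$ be the result at $u_i$ minus the result at $-u_i$.

By reflection symmetry, the $D_i$ are independent centered normals, independent of the past, with a common constant variance. For $b\in(0,1)$, take the second-stage point

$$x=\sqrt{1-b^2}\,\hat x_t+b\sum_i D_iu_i/|D|\ \in\mathcal A.$$

Shrinking $\hat x_t$ moves it by at most $b^2$. The orthogonal move has no first-order effect on $\mu_t$, again by symmetry. So (1) gives

$$\mu_t(x)\ge M_t-Cb^2\|\mu_t\|.\tag{6}$$

For fixed $x$ and $s=(1+|x|^2)/2$, the posterior covariance of $g(x)$ and $D_i$ is $\kappa(s-x\cdot u_i)-\kappa(s+x\cdot u_i)$. It has the sign of $x\cdot u_i$ and magnitude at least $c|x\cdot u_i|$. At the chosen point, therefore,

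$$\mathbb E_t[g(x)\mid D]\ge\mu_t(x)+cb|D|.$$

Now $\mathbb E|D|\ge c\sqrt p$ and $\mathbb E\|\mu_t\|\le\sqrt N$. Taking $b$ to be a small constant times $\sqrt{p/N}$ shows that the expected maximum of 2-OPT is at least $\mathbb EM_t+cp/\sqrt N$.

**The chosen plan.** Suppose the batch actually chosen ends at time $t'$. Its 2-OPT value is at most $\mathbb E_t\max(y^*_{t'},M_{t'})+C$. By (4) and Jensen's inequality, $\mathbb E(y^*_{t'}-M_{t'})^+\le C\sqrt{\log t'}$. Allowing for the optimization error,

$$\mathbb EM_{t'}\ge\mathbb EM_t+cp/\sqrt N-C\sqrt{\log t'}.\tag{7}$$

The last term is at most half the gain. If $q\le N$, this holds for small $c_2$ because $t'\le2q^2$ and $p/\sqrt N\ge c\sqrt{(\log2q)/c_2}$. If $q>N$, then $N=\min(n,d)$ and $p/\sqrt N\ge c\sqrt N$, while $\log t'\le\log n$ is a small multiple of $N$.

At least $\max\{1,N/(4q)\}$ decisions occur by time $N/2$. Summing (7) gives $\mathbb EM_n\ge c\sqrt N$. ∎

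**The case without a nugget.** Let $\tau=0$ and $2m\le n\le d$. At time $t<n$, let $x^*$ be the best evaluated point and let $u$ be a unit vector orthogonal to the data. As in (6), the posterior mean at $\sqrt{1-b^2}\,x^*+bu$ is at least $y_t^*-Cb^2\|\mu_t\|$.

The part of $g$ that is odd in $u$ is independent of the data. The posterior variance at this point is thus at least $(1-\kappa(2b^2))/2\ge cb^2$, and its EI is at least $cb-Cb^2\|\mu_t\|$. With $b$ a small multiple of $n^{-1/2}$, each EI step gains $c/\sqrt n$ in expectation. Together with (3), which still holds, this gives $\mathbb EY=\Theta(\sqrt n)$.

## C Proofs of Theorems 2 and 3

Throughout this section, $z$ exceeds a sufficiently large constant and satisfies $z\le c_0\sqrt m$ and $n\le e^{z^2/8}$. Let $\mathcal G$ be the event that the conclusion of Lemma 3 holds and that, for all $m\le t\le j\le n$,

$$y_t^*\le M_t+\tau z,\qquad M_t\ge M_m-z,\qquad\|\mu_j-\mu_t\|^2\le2z^2\Big(1+\sum_{t<i\le j}\|b_i\|^2\Big).\tag{8}$$

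By Jensen's inequality, $\mathbb E_t\varepsilon_i$ and $\mu_t(\hat x_m)-M_m$ are sub-Gaussian with parameter 1. Hence (4), Lemmas 1 and 3, and a union bound give

$$P(\mathcal G^c)\le Cn^2e^{-z^2/2}.$$

By (3) and Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C$ to $\mathbb E|Y|$. The same holds for $\mathbb E|M_m|$.

### C.1 Where optimal plans evaluate

The next two lemmas condition on the first $t$ results. We write $\mu,M,\hat x,y^*$ for the quantities at that time, and number the planned evaluations from 1.

**Lemma 4.** *Suppose $y^*\le M+\tau z$, and let $x_1,\dots,x_q$ maximize batch EI, with $q\le n$. Let $h_i=\max(y^*,\max_{j\ne i}y_j)$ and $p_i=P(y_i>h_i)$. Then, for every $i$,*

$$\mu(x_i)\ge M-Cz\qquad\text{and}\qquad p_i\ge e^{-Cz^2}.$$

*Proof.* Let $\hat y$ be the result of an additional evaluation at $\hat x$. With probability at least $1/4$, both $g(\hat x)\ge M$ and $\max(h_i,y_i)\le M+Cz$ hold. The nugget of $\hat y$ is independent of these events, so

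$$P\big(\hat y\ge\max(h_i,y_i)+1\big)\ge e^{-Cz^2}.$$

Pointwise,

$$\max(h_i,\hat y)-\max(h_i,y_i)\ge\mathbf 1\{\hat y\ge\max(h_i,y_i)+1\}-(y_i-\hat y)^+\mathbf 1\{y_i>h_i\}.$$

Replacing $x_i$ by $\hat x$ cannot improve the batch, so the left side has nonpositive mean. Therefore

$$\mathbb E\big[(y_i-\hat y)^+\mathbf 1\{y_i>h_i\}\big]\ge e^{-Cz^2}.$$

The variable $y_i-\hat y$ is normal, with mean $\mu(x_i)-M\le0$ and bounded variance. Its tail bound gives the first claim, and Cauchy–Schwarz gives the second. ∎

**Lemma 5.** *Suppose $y^*\le M+\tau z$ and $\mu$ satisfies (5). In an optimal plan of any depth and of size $k\le c\sqrt m/z^5$, every first-stage point satisfies $|x-\hat x|^2\le Cz/\sqrt m$.*

*Proof.* Put $\gamma=c_1\sqrt m$, $r_i=|x_i-\hat x|$ and $G=g(\hat x)$. Call evaluation $i$ *far* if $\gamma r_i^2>12\tau z$, and *near* otherwise. Let $J_i$ count the far evaluations before $i$.

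Suppose the first stage contains a far point, and order it first. We show that making all $k$ evaluations at $\hat x$ is strictly better.

*Step 1: each far evaluation yields a small bonus.* The bound on $k$ gives $\sum_{j<i}r_j^2\le4J_i+1$. Let $\nu_i$ be the posterior mean just before planned result $i$. Given the earlier results, $g(x_i)-G$ is normal with mean $\nu_i(x_i)-\nu_i(\hat x)$ and standard deviation at most $Cr_i$.

Use Gaussian tails, Lemma 2, and Lemma 1 with $\zeta=2z$. They give an event $\mathcal E$, with $P(\mathcal E^c)\le Cke^{-2z^2}$, on which for all $i$

$$|\varepsilon_i|\le2z,\qquad\|\nu_i-\mu\|^2\le Cz^2(z^2+J_i),\qquad g(x_i)-G\le\nu_i(x_i)-\nu_i(\hat x)+Czr_i.$$

On $\mathcal E$, (1) and (5) imply

$$g(x_i)-G\le-\gamma r_i^2+Czr_i\sqrt{z^2+J_i}\le-\gamma r_i^2/2+\tau\beta\max(J_i,1),$$

where $\beta=Cz^4/\gamma$. Choose the constant in the lemma so that $16z\beta k\le1$.

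On $\mathcal E$, every far result is then at most $G-2\tau z$. Every near result has $J_i\ge1$ and is at most $G+\tau(\varepsilon_i+\beta J_i)\le G+3\tau z$.

Let $U$ and $U'$ be, respectively,

$$\max_{i\text{ near}}(\varepsilon_i+\beta J_i)\qquad\text{and}\qquad\max_{i\le k}\varepsilon_i,$$

each clipped to $[-2z,3z]$. An empty maximum is $-\infty$. On $\mathcal E$, the best new result of the plan is at most $G+\tau U$. The best new result of the competing plan equals $G+\tau U'$.

*Step 2: the bonus does not repay the lost draws.* Condition on the whole function $g$ and fix $u\in[-2z,3z)$. Both $J_i$ and whether $i$ is near are determined before $\varepsilon_i$ is drawn. Hence

$$\prod_{i\text{ near}}\frac{\mathbf 1\{\varepsilon_i+\beta J_i\le u\}}{\Phi(u-\beta J_i)}$$

is the final value of a martingale with mean 1. If there are $J$ far evaluations in total, its denominator is at least $\Phi(u-\beta J)^{k-J}$. Thus

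$$P(U\le u\mid g)\ge\min_{1\le J\le k}\Phi(u-\beta J)^{k-J}.$$

Let $\Lambda=-\log\Phi$. On $[-3z,3z]$, the Mills bound gives $|\Lambda'|/\Lambda\le\varphi/(\Phi\bar\Phi)\le8z$. For $1\le J\le k$ it follows that

$$(k-J)\Lambda(u-\beta J)\le ke^{-J/k+8z\beta J}\Lambda(u)\le ke^{-1/(2k)}\Lambda(u)\le(k-\tfrac13)\Lambda(u).$$

So $P(U\le u\mid g)\ge\Phi(u)^{k-1/3}$, whereas $P(U'\le u\mid g)=\Phi(u)^k$.

*Step 3: comparison of values.* Let $\eta=(y^*-G)/\tau$. With probability at least $1/2$ we have $G\ge M$, and hence $\eta\le z$. Also $\Phi(z)^k\ge1/2$. Integrating the difference of the distribution functions, which is nonnegative at every level, gives

$$\mathbb E\big[\max(\eta,U')-\max(\eta,U)\big]\ge\frac12\int_z^{z+1}\big(\Phi^{k-1/3}-\Phi^k\big)\,du\ge c\,\bar\Phi(z+1).$$

Off $\mathcal E$, the comparisons in Step 1 can fail by at most

$$(\max_i y_i-G-\tau U)^+\qquad\text{and}\qquad\tau(U'-\max_i\varepsilon_i)^+.$$

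Both have $L^2$ norm at most $C(k+z)$, since $y_i-M\le\|\nu_i-\mu\|+C|Z_i|$. Their expected contribution is at most $C(k+z)\sqrt k\,e^{-z^2}\le Ce^{-3z^2/4}$.

The competing plan is therefore better by at least $c\tau\bar\Phi(z+1)-Ce^{-3z^2/4}$. This is positive for large $z$, contradicting optimality. ∎

### C.2 Proof of Theorem 2

Take $z=\sqrt{8\log n}$, which meets the conditions of this section under the theorem's assumptions. We prove by induction over batches that, on $\mathcal G$,

$$\|\mu_t-\mu_m\|^2\le Cnz^5/\sqrt m\qquad(m\le t\le n).\tag{9}$$

The assumption $nL\le cm^{3/2}$ makes the right side at most $c_0^2m$.

Suppose (9) holds up to the current decision. Then (5) holds at every decision so far. By Lemma 5, or by Lemma 4 and (5), each point chosen at such a time $t$ satisfies

$$|x-\hat x_t|^2\le Cz/\sqrt m.\tag{10}$$

Divide the evaluations after the initial design, through the end of the current batch, into consecutive blocks of length $\ell=\lceil\sqrt m/z\rceil$. The last block may be shorter. For decision times $t,t'$ at most $\ell$ apart, (5) and (1) give

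$$c_1\sqrt m\,|\hat x_{t'}-\hat x_t|^2\le(\mu_{t'}-\mu_t)(\hat x_{t'})-(\mu_{t'}-\mu_t)(\hat x_t)\le C\|\mu_{t'}-\mu_t\|\,|\hat x_{t'}-\hat x_t|.$$

By (8), $\|\mu_{t'}-\mu_t\|^2\le2z^2(1+\ell)$. Hence $|\hat x_{t'}-\hat x_t|^2\le Cz/\sqrt m$.

Each block consists of at most two runs: the remainder of a batch chosen earlier, and the points chosen during the block. By (10) and the last bound, each run lies within squared distance $Cz/\sqrt m$ of a single point. Lemma 2 bounds the block's total $\sum\|b_i\|^2$ by $C\log2\ell\le Cz^2$.

There are at most $Cnz/\sqrt m$ blocks. Applying (8) from time $m$ proves (9) through the current batch, which completes the induction.

On $\mathcal G$, we obtain $Y\le M_m+\|\mu_n-\mu_m\|+\tau z+C|Z_{n+1}|$. Take expectations, add the contribution of $\mathcal G^c$, and use $\mathbb EM_m\le\sqrt m$. ∎

### C.3 Proof of Theorem 3

Take $z=c_3\sqrt m$ with $c_3$ small, and take the constant in the theorem small enough that $n\le e^{z^2/8}$. Let $\mathcal S$ be the span of the initial design. On $\mathcal G$, we have $M_t\ge c_1\sqrt m-z$ at all times $m\le t\le n$.

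Suppose all evaluations so far lie in $\mathcal S$, and let $x_1,\dots,x_q$ be an optimal batch. Write $x_i=\bar x_i+v_i$ with $\bar x_i\in\mathcal S$ and $v_i\perp\mathcal S$. For $0\le\theta\le1$, the batch $x_i(\theta)=\bar x_i+\sqrt\theta\,v_i$ is feasible.

The squared exponential kernel factors over orthogonal subspaces. The results of this batch therefore have posterior means and covariances

$$a_i(\theta)=e^{-\lambda\theta|v_i|^2/2}\mu(\bar x_i),$$

$$\Gamma_{ij}(\theta)=e^{-\lambda\theta|v_i-v_j|^2/2}K(\bar x_i,\bar x_j)-e^{-\lambda\theta(|v_i|^2+|v_j|^2)/2}B_{ij}+\tau^2\mathbf 1\{i=j\}.$$

Here $B$ is the covariance explained by the data at the projected points, so $|B_{ij}|\le1$. At $\theta=1$,

$$a_i'=-\tfrac\lambda2|v_i|^2\mu(x_i),\qquad|\Gamma_{ij}'|\le\tfrac{3\lambda}2\big(|v_i|^2+|v_j|^2\big).$$

Let $F(a,\Gamma)=\mathbb E\max(y^*,y_1,\dots,y_q)$ for $y\sim N(a,\Gamma)$. It is smooth because $\Gamma\succeq\tau^2I$. With subscripts denoting derivatives in $a$, Gaussian interpolation gives

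$$\frac{dF}{d\theta}=\sum_iF_ia_i'+\frac12\sum_{i,j}F_{ij}\Gamma_{ij}'.$$

In the notation of Lemma 4, $F_i=p_i$. Raising another point's mean lowers $p_i$, while raising all means equally raises it. Hence $F_{ij}\le0$ for $j\ne i$ and $\sum_jF_{ij}\ge0$. It follows that $\sum_j|F_{ij}|\le2F_{ii}$.

To bound $F_{ii}$, put $W=(h_i-g(x_i))/\tau$. Integrating over the nugget of evaluation $i$ gives $p_i=\mathbb E\bar\Phi(W)$ and $F_{ii}=\mathbb E\varphi(W)/\tau$. For any $w>0$, the Mills bound gives

$$\mathbb E\varphi(W)\le(1+w)p_i+\varphi(w).$$

Lemma 4 lets us choose $w=Cz$ with $\varphi(w)\le p_i$. Thus $F_{ii}\le Czp_i$.

Combining these bounds with $\mu(x_i)\ge M-Cz$ from Lemma 4,

$$\frac{dF}{d\theta}\Big|_{\theta=1}\le\lambda\sum_ip_i|v_i|^2\Big(Cz-\frac{c_1\sqrt m}{2}\Big).$$

For small $c_3$, this is negative unless every $v_i$ is zero. A negative derivative would let us improve the batch by decreasing $\theta$. So the batch lies in $\mathcal S$, and by induction all batches do. The final point $\hat x_n$ also lies in $\mathcal S$, because $M_n>0$ and leaving $\mathcal S$ multiplies $\mu_n$ by a factor less than 1.

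Since $P(\mathcal G^c)\le Ce^{-z^2/4}\le e^{-cm}$, this proves confinement. On $\mathcal G$,

$$Y\le\max_{\mathcal A\cap\mathcal S}g+\tau\max_{t\le n+1}\varepsilon_t.$$

Taking expectations and adding the contribution of $\mathcal G^c$ gives $\mathbb EY\le C\sqrt m$. ∎
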